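# Minimax Dynamic Regret for Model-Based Reinforcement Learning under Time-Varying Dynamics with Unknown Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic control of a nonlinear system whose dynamics lie in a reproducing kernel Hilbert space and drift by a total of $P_N$ over $N$ episodes. Iten et al. proved dynamic regret $\tilde O(N\sqrt{\gamma_p^3/p}+\gamma_p p^{3/2}P_N)$, where $p$ is a preset buffer length and $\gamma_p$ is the maximum information gain. Under the same assumptions, we give one algorithm that achieves $\tilde O(N\sqrt{\chi_p\gamma_p/p}+pP_N)$ for all $p$ simultaneously, without knowing $P_N$. Here $\chi_p\le\gamma_p$ always, and $\chi_p$ is logarithmic in $N$ for the RBF and Matérn kernels. The drift-dependent rate improves from $\gamma_N^{11/8}P_N^{1/4}N^{3/4}$ to $(\chi_N\gamma_NP_N)^{1/3}N^{2/3}$. A lower bound shows that, in the worst case over kernels, this is optimal in all four quantities up to logarithmic factors.

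## I. INTRODUCTION

### A. Motivation and Setting

A controller that learns a model of a changing system must decide how far to trust its old data. Iten et al. [1] analyzed this problem for model-based reinforcement learning (MBRL) with Gaussian process (GP) models. Their algorithms keep at most $p$ episodes of data, and their main theorem bounds the dynamic regret by

$$\tilde O\Big(N\sqrt{\gamma_p^3/p}+\gamma_p\,p^{3/2}P_N\Big).\tag{1}$$

Even for bounded variation, (1) grows at least as $N^{3/4}$. The best $p$ depends on $P_N$, which is rarely known. Moreover, (1) is vacuous if $\gamma_p$ grows as fast as $p^{1/3}$, as it does for many Matérn kernels. We therefore ask: *what is the smallest achievable dynamic regret, and can it be reached without knowing the drift?*

Our contributions are as follows.

- **Model:** We add a dyadic time component to the GP kernel. The resulting model tolerates drift nearly as large as its statistical error, while its information gain grows by only a constant factor.
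- **Algorithm:** We propose AR-MBRL, which computes intervals for the optimal return and resets when they contradict each other or the observed rewards.
- **Theory:** We improve both terms of (1) for every bounded kernel and attain the best $p$ automatically. The same bound covers abrupt changes.
- **Optimality:** We prove matching minimax lower bounds.

## II. RELATED WORK

### A. Model-Based Reinforcement Learning

Optimistic methods for stationary kernelized dynamics are analyzed in [2]–[4]. More recent work treats posterior sampling on unbounded state spaces [5] and minimax rates for Sobolev kernels [6]. To our knowledge, (1) is the best previous bound for drifting kernelized dynamics.

Our algorithm splits its data into accuracy levels to keep inputs independent of noise, an idea from bandits due to Auer [7] and kernelized in [8]. Its explore-or-exploit step is in the spirit of [9], and its intervals are policy certificates in the sense of [10].

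### B. Learning under Non-Stationarity

The rate $P_N^{1/3}N^{2/3}$ originates in multi-armed bandits [11]. The calibration lemma behind (1) comes from kernel bandits [12]. There, Hong et al. [13] obtain the factor $(\gamma_N\log K)^{1/3}$ in front of this rate for $K$ fixed actions and an unknown budget. Iwazaki and Takeno [14] obtain optimal Matérn rates for a known budget, and further lower bounds appear in [15]. Both [13] and [14] allow the weaker sup-norm budget. However, they rely on controlling the distribution of the queried inputs. In control, that distribution depends on the unknown dynamics and drifts with them.

Methods that do not need such control have larger dimension factors. With $D$ features, Hu et al. [17] obtain $D^{5/6}$ for linear bandits with changing action sets and a known budget, or $D^{1/2}$ for finite action sets. The MASTER reduction of Wei and Luo [16] needs no budget and gives $D$ for linear bandits and $D^{4/3}$ for linear MDPs. For piecewise-stationary MDPs, see also [18]. Our factor for nonlinear control is at most $D^{2/3}$, and is $D^{1/3}$ when $\chi_N$ is logarithmic.

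Our reset rule takes its random multi-scale schedule and two-test structure from MASTER. We interleave the learners, compare their certificates directly, and give a self-contained analysis. Space-time kernels appear in [19], [20], and the dyadic decomposition we use is that of the binary-tree mechanism [21].

## III. PROBLEM FORMULATION

### A. Control Objective

Let $\mathcal Z=\mathbb R^{d_x}\times\mathcal U$ with $\mathcal U\subset\mathbb R^{d_u}$. A policy $\pi\in\Pi$ and dynamics $f$ generate

$$x_0\sim\rho,\qquad z_t=(x_t,\pi(x_t)),\qquad x_{t+1}=f(z_t)+w_t,$$

with independent noise $w_t\sim\mathcal N(0,\sigma^2I)$. For a reward $r:\mathcal Z\to[0,R_{\max}]$ and a horizon $T\ge2$, the return is $J(\pi,f)=\mathbb E^{\pi,f}\sum_{t=0}^{T-1}r(z_t)$.

As in the planning step of [1], the agent knows $r,\rho,\sigma$ and can optimize over policies in a given model. We assume that optimal policies exist and that suprema and selections over $\Pi$ are measurable.

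### B. Time-Varying Dynamics and Performance Metric

An unknown sequence $f_1^*,\dots,f_N^*$ is fixed in advance, with $N\ge2$ known. In episode $n$, the agent runs $\pi_n$ on $f_n^*$ and observes the trajectory. Write

$$V_n(\pi)=\frac{J(\pi,f_n^*)}{R_{\max}T}\in[0,1],\qquad V_n^*=\max_{\pi\in\Pi}V_n(\pi).$$

The dynamic regret is $R_N=R_{\max}T\sum_{n=1}^N\big(V_n^*-V_n(\pi_n)\big)$.

### C. Non-Stationarity Model

Every coordinate satisfies $\|f_{n,j}^*\|_{\mathcal H_k}\le B$ for a known $B$ and a known bounded kernel $k$, normalized so that $k(z,z)\le1$. The increments

$$\Delta_n=\sum_{j=1}^{d_x}\|f_{n+1,j}^*-f_{n,j}^*\|_{\mathcal H_k}$$

satisfy $\sum_{n<N}\Delta_n\le P_N$, where $P_N$ is unknown. For an interval $I$ of episodes, let $\Delta(I)=\sum_{n:\,n,n+1\in I}\Delta_n$. We set $f_n^*=f_N^*$ for $n>N$.

For $\delta\in(0,1)$, put

$$L=1+\lceil\log_2N\rceil,\qquad \iota=4\log(2NTd_x/\delta),$$

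so that $2\le L\le\min\{\iota,N\}$. The notation $\tilde O$ hides logarithms and polynomial factors in $T,d_x,B,1/\sigma,R_{\max}$.

## IV. GAUSSIAN PROCESS DYNAMICS MODELS

### A. Maximum Information Gain

Fix a known set $\mathcal Z_0\subseteq\mathcal Z$ such that $\mathbb P^{\pi,f_n^*}(z_t\notin\mathcal Z_0)\le1/N$ for all $\pi,n,t$. The choice $\mathcal Z_0=\mathcal Z$ is always allowed. Define

$$\gamma_p=1+\sup_{z_1,\dots,z_p\in\mathcal Z_0}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_i,z_{i'})]_{i,i'}\big).$$

Apart from the added 1, this is at most the information gain in [1], which uses $pT$ points.

Let $Q\le\infty$ be the smallest size of a net of $\mathcal Z_0$ with radius $\sigma/(3N(1+\sigma))$ in the distance $\|k(z,\cdot)-k(z',\cdot)\|_{\mathcal H_k}$. Set

$$\chi_p=\min\{\gamma_p,\,1+\log Q\},\qquad \beta_p=2\big(B+2\sqrt{\chi_p}+\sqrt{2\iota}\big),\qquad \epsilon_p=\beta_p\sqrt{\gamma_p/p}.$$

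### B. GP Model

A *window* $W$ is an interval of $p\le N$ episodes, with $p$ a power of two. Its dyadic subintervals are $W$ and those obtained by repeated halving. Let $h(n,n')\le L$ count the dyadic subintervals containing both $n$ and $n'$. On $W\times\mathcal Z$, we use the kernel

$$\kappa\big((n,z),(n',z')\big)=\big(1+\tau^2h(n,n')\big)\,k(z,z'),\qquad \tau^2=\frac{\sigma^2\gamma_p}{pL}.$$

A *buffer* is a list of triples $(n_i,z_i,y_i)$, each holding an episode index, an input in $\mathcal Z_0$, and the next state. With Gram matrix $\mathbf K$ and $\mathbf k=[\kappa((n,z),(n_i,z_i))]_i$, its posterior at episode $n$ is

$$\mu_{n,j}(z)=\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\mathbf y^j,\qquad \varsigma_n^2(z)=\kappa((n,z),(n,z))-\mathbf k^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k.$$

Its confidence width is $\omega_n(z)=\beta_p\big(\varsigma_n(z)+\sigma/\sqrt N\big)$.

### C. Calibration Under Drift

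Let $W^\circ$ be the longest initial segment of $W$ with $\Delta(W^\circ)\le\sigma\epsilon_p/(2L)$. On this segment, the drifting dynamics form a single function of small norm.

**Lemma 1 (Lifting the drift).**

(a) Any $p$ or fewer points of $W\times\mathcal Z_0$ satisfy $\log\det(I+\sigma^{-2}\mathbf K)\le3\gamma_p$.

(b) For each $j$, there is $F_j\in\mathcal H_\kappa$ with $\|F_j\|_{\mathcal H_\kappa}\le B+\beta_p/2$ and $F_j(n,\cdot)=f_{n,j}^*$ for all $n\in W^\circ$.

**Lemma 2 (Calibration).** Let $n\in W^\circ$. Consider a buffer with deterministic, distinct indices $n_i<n$ in $W$, deterministic inputs $z_i$, and independent errors $y_i-f_{n_i}^*(z_i)\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-3d_xe^{-\iota}$,

$$\|f_n^*(z)-\mu_n(z)\|_\infty\le\omega_n(z)\quad\text{for all }z\in\mathcal Z_0.\tag{2}$$

The calibration bound in [1] multiplies the drift by a factor of order $\sqrt{p\gamma_p}$. Lemma 2 avoids this amplification for an arbitrary arrangement of the inputs.

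## V. CERTIFIED MODEL-BASED RL UNDER NON-STATIONARY DYNAMICS

### A. Performance Difference Bound

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. At episode $n$, a buffer defines the sub-probability transition density

$$\underline P(y\mid z)=\mathbf 1\{z\in\mathcal Z_0\}\prod_{j=1}^{d_x}\varphi_\sigma\big(|y_j-\mu_{n,j}(z)|+\omega_n(z)\big).$$

Its missing mass $\ell(z)=1-\int\underline P(y\mid z)\,dy$ does not depend on $\mu_n$, and hence not on the stored outputs. Each factor has integral in $[1-\omega_n(z)/\sigma,\,1]$, so

$$\ell(z)\le\min\{1,\,d_x\omega_n(z)/\sigma\}\quad\text{on }\mathcal Z_0.\tag{3}$$

Given one buffer for each step $t=0,\dots,T-2$, simulate $\pi$ from $x_0\sim\rho$ with the densities $\underline P_t$, aborting at step $t$ with probability $\ell_t(z_t)$. Let $a_t(\pi)$ be the probability that the simulation aborts at step $t$. Let $v(\pi)$ be its expected total reward divided by $R_{\max}T$, where aborted rollouts count as zero.

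**Lemma 3 (Performance difference bound).** If all these buffers satisfy (2), then for every $\pi$,

$$v(\pi)\le V_n(\pi)\le v(\pi)+\sum_ta_t(\pi),\qquad a_t(\pi)\le\mathbb E^{\pi,f_n^*}\ell_t(z_t).$$

### B. Certified MBRL Framework

A learner on $W$ keeps an initially empty buffer $\mathcal D_{l,t}$ for each level $l=1,\dots,L$ and step $t=0,\dots,T-2$. We write $v_l$ and $a_{l,t}$ for the quantities above, computed from the level-$l$ buffers at the current episode.

In every episode the learner proposes a policy and a certificate $[\underline v,\overline v]$. It is *served* if that policy is executed and the trajectory is given to it.

**Algorithm 1: One episode of a window learner**

1. Set $\Pi_1=\Pi$ and $[\underline v,\overline v]=[0,1]$.
2. For $l=1,\dots,L$:
   - For $t=0,\dots,T-2$: if $\{\pi\in\Pi_l:a_{l,t}(\pi)>2^{-l}/T\}$ is nonempty, pick a member by a fixed rule. Propose it with the current certificate and the *tag* $(l,t)$, and go to step 4.
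   - Put $v_l^*=\sup_{\pi\in\Pi_l}v_l(\pi)$. Set $[\underline v,\overline v]=[v_l^*-2^{-l},\,v_l^*+2^{-l}]$ and $\Pi_{l+1}=\{\pi\in\Pi_l:v_l(\pi)\ge\underline v\}$.
3. Propose a member of $\Pi_{L+1}$ with the current certificate and no tag.
4. If served with tag $(l,t)$ and $z_{n,t}\in\mathcal Z_0$, append $(n,z_{n,t},x_{n,t+1})$ to $\mathcal D_{l,t}$.

At most one transition per episode is stored. This keeps the inputs of each buffer independent of its own noise. Put $A=40d_x(T\iota)^{3/2}$.

**Lemma 4 (Certificates).** Suppose the learner is served with probability $1/L$ in each episode, independently of the past and of the noise. With probability at least $1-4pLTd_xe^{-\iota}$, its proposals $\hat\pi_n$ satisfy

$$\underline v_n\le V_n(\hat\pi_n)\le V_n^*\le\overline v_n\quad(n\in W^\circ),\qquad \sum_{n\in W^\circ}(\overline v_n-\underline v_n)\le Ap\epsilon_p.$$

### C. Algorithm with Adaptive Resets

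For powers of two $q\le N$, define

$$\bar\epsilon_q=\min\{\epsilon_1,\epsilon_2,\epsilon_4,\dots,\epsilon_q\},\qquad C_q=Aq\bar\epsilon_q,\qquad b_q=\frac{\sigma\bar\epsilon_q}{2L}.$$

The *learner of an interval* $I$ of length $q$ runs Algorithm 1 afresh on consecutive windows whose length attains this minimum. We denote its certificates by $[\underline v_n^I,\overline v_n^I]$.

**Algorithm 2: AR-MBRL (adaptive-reset MBRL)**

Start with $H=1$, and repeat the following until $N$ episodes have been played.

1. Open a *block* $\mathcal B=\{s,\dots,s+H-1\}$ at the next episode $s$. Activate a new learner on each dyadic subinterval $I$ independently with probability $\bar\epsilon_H/\bar\epsilon_{|I|}$. In particular, $\mathcal B$ itself is active.
2. For $n\in\mathcal B$:
   - Collect the proposals of all active intervals containing $n$. Draw $q_n$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$.
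   - If one of these intervals has length $q_n$, serve its learner. Otherwise execute the proposal of $\mathcal B$ and serve nobody.
   - Let $G_n$ be the realized total reward divided by $R_{\max}T$.
   - Raise an *alarm* and end the block if $\underline v_n^I>\overline v_n^{\mathcal B}$ for some active $I\ni n$, or if $\sum_{i=s}^n(\overline v_i^{\mathcal B}-G_i)>5\iota^2C_H$.
3. After an alarm, set $H=1$. Otherwise double $H$.

## VI. THEORETICAL ANALYSIS

### A. Main Regret Bound

All proofs are in the Supplementary Material.

**Theorem 1 (Regret bound).** Under the assumptions of Section III, with probability at least $1-\delta$, AR-MBRL satisfies

$$R_N\le3280\,R_{\max}d_xT^{5/2}\iota^{9/2}\min_{1\le p\le N}\Big\{N\epsilon_p+p\sum_{n<N}\min\Big(\frac{\Delta_n}{\sigma},\epsilon_p\Big)\Big\}.$$

In particular,

$$R_N=\tilde O\Big(\min_{1\le p\le N}\Big\{N\sqrt{\chi_p\gamma_p/p}+pP_N\Big\}\Big).\tag{4}$$

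### B. Interpretation

Since $\chi_p\le\gamma_p$, the learning term of (1) improves by a factor of at least $\sqrt{\gamma_p}$. The drift term improves by $\gamma_p\sqrt p$.

Choosing $p=\min\{N,\lceil(\chi_N\gamma_N)^{1/3}(N/P_N)^{2/3}\rceil\}$ gives

$$R_N=\tilde O\Big((\chi_N\gamma_NP_N)^{1/3}N^{2/3}+\sqrt{\chi_N\gamma_NN}\Big).\tag{5}$$

(If the quantity inside the ceiling is below 1, then (5) is trivial.) If the dynamics change at most $S<N$ times, by any amounts, then $p=\lceil N/(S+1)\rceil$ in Theorem 1 gives

$$R_N=\tilde O\Big(\sqrt{\chi_p\gamma_p(S+1)N}\Big).\tag{6}$$

Now suppose that $\mathcal U$ and the support of $\rho$ are bounded, and fix $d=d_x+d_u$. Since $|f_{n,j}^*|\le B$, Gaussian tails allow a set $\mathcal Z_0$ of diameter $O(\sqrt{\log N})$. Every Hölder continuous kernel then has $\chi_p=O(d\log N)$. This set is covered by polylogarithmically many unit cubes, and information gain is subadditive over a partition of the points. The standard rates [22], [23] therefore apply up to logarithms.

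- **RBF kernel.** Here $\gamma_N=\tilde O(1)$, so $R_N=\tilde O(P_N^{1/3}N^{2/3}+\sqrt N)$.
- **Matérn kernel, $\nu>1/2$.** Here $\gamma_p=\tilde O(p^{d/(2\nu+d)})$, so (4) gives
$$R_N=\tilde O\Big(P_N^{\frac{\nu}{3\nu+d}}N^{\frac{2\nu+d}{3\nu+d}}+N^{\frac{\nu+d}{2\nu+d}}\Big).$$
This is sublinear whenever $P_N\le N^{1-c}$ for some $c>0$. With the same rate for $\gamma_p$, (1) requires $\nu>d$.

### C. Lower Bound

**Theorem 2 (Lower bound).** Let $d_x=B=\sigma=R_{\max}=1$, $x_0=0$, and $r(x,u)=\mathbf 1\{x>0\}$.

(a) Let $T\ge2$, $m\ge1$, $K\ge2$, and $M=m^2K$. There are $\mathcal U$, $\Pi$ and a kernel with $\gamma_N=O(mK\log N)$ and $\chi_N=O(m\log K)$ for which the following holds. For every $P\ge0$, every $N\ge M\max\{1,P\}$ and every algorithm, some sequence with variation at most $P$ forces

$$\mathbb ER_N\ge\tfrac1{160}\max\big\{(MP)^{1/3}N^{2/3},\ \sqrt{MN}\big\}.$$

Likewise, if $N\ge M(S+1)$, some sequence with at most $S$ changes forces $\mathbb ER_N\ge\frac1{160}\sqrt{M(S+1)N}$.

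(b) Let $T=2$ and let $k$ be any normalized kernel. Let $\Pi$ consist of two constant policies $u^\pm$, with $c=\|k((0,u^+),\cdot)-k((0,u^-),\cdot)\|_{\mathcal H_k}>0$. Then the bounds of (a) hold with $M=1$ and an additional factor $c$.

In (a), $\chi_N\gamma_N=\tilde O(M)$. Thus (5) and (6) are minimax optimal up to logarithms for each fixed $T$, even among algorithms that know the budget. Since $m$ and $K$ vary independently, neither $\chi_N$ nor $\gamma_N$ can be dropped. Part (b) shows that the RBF rate is optimal for that particular kernel.

## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

We determined the worst-case dynamic regret of kernelized control, up to logarithms, as a function of $N$, $P_N$, $\gamma_N$ and $\chi_N$. One algorithm attains it for both gradual and abrupt change, with no buffer length to tune.

### B. Future Works

The result is statistical. Algorithm 1 plans over nested policy sets, which is more demanding than the single planning problem in [1], and we report no experiments. We have not optimized the constants or the dependence on $T$ and $d_x$. For an individual Matérn kernel, our upper and lower bounds do not match. A similar gap under RKHS-norm budgets is noted for bandits in [15].

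---

# Supplementary Material

## VIII. PROOFS

### A. Preliminaries

A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Let $X_n\in[0,1]$ be a finite adapted sequence, and let $\mathbb E_n$ condition on the history before $n$. By Markov's inequality, each of

$$\sum_n\mathbb E_nX_n\le2\sum_nX_n+2\iota,\qquad \sum_nX_n\le2\sum_n\mathbb E_nX_n+\iota\tag{7}$$

fails with probability at most $e^{-\iota}$.

The sequence $p\epsilon_p^2=\beta_p^2\gamma_p$ is nondecreasing and at least $8\iota$. Since $\bar\epsilon_{2q}=\min\{\bar\epsilon_q,\epsilon_{2q}\}$, it follows that

$$\bar\epsilon_q\text{ is nonincreasing},\quad q\bar\epsilon_q^2\text{ is nondecreasing},\quad C_{2q}\ge\sqrt2\,C_q,\quad C_q\ge\sqrt{q\iota}.\tag{8}$$

### B. Calibration and Certificates

**Proof of Lemma 1.** (a) Write $\mathbf K=\mathbf K_0+\mathbf K_1$, where $\mathbf K_0$ is the Gram matrix of $k$. Then $\mathbf K_1\succeq0$ and $\operatorname{tr}\mathbf K_1\le p\tau^2L=\sigma^2\gamma_p$. By concavity of $\log\det$,

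$$\log\det(I+\sigma^{-2}\mathbf K)\le\log\det(I+\sigma^{-2}\mathbf K_0)+\sigma^{-2}\operatorname{tr}\mathbf K_1\le3\gamma_p.$$

(b) The kernel $\kappa$ is the sum of $k$ and the kernels $\tau^2\mathbf 1\{n,n'\in I\}k$ over dyadic $I$. Hence the function $(n,z)\mapsto g_0(z)+\sum_{I\ni n}g_I(z)$ has squared $\mathcal H_\kappa$-norm at most

$$\|g_0\|_{\mathcal H_k}^2+\tau^{-2}\sum_I\|g_I\|_{\mathcal H_k}^2.$$

Every final segment of $W$ is a disjoint union of at most $L$ dyadic intervals. So $\mathbf 1\{n>i\}g(z)$ has norm at most $\sqrt L\,\|g\|_{\mathcal H_k}/\tau$. Define

$$F_j(n,\cdot)=f_{\min W,j}^*+\sum_{i:\,i,i+1\in W^\circ}\mathbf 1\{n>i\}\,(f_{i+1,j}^*-f_{i,j}^*).$$

This equals $f_{n,j}^*$ for $n\in W^\circ$. By the triangle inequality, its norm is at most $B+\sqrt L\,\Delta(W^\circ)/\tau\le B+\beta_p/2$. ∎

**Proof of Lemma 2.** Fix $j$. Let $\kappa_i=\kappa((n_i,z_i),\cdot)$, and let $\eta_i$ be the $j$-th coordinate of the $i$-th error. In $\mathcal H_\kappa$, set

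$$\Lambda=I+\sigma^{-2}\sum_i\kappa_i\otimes\kappa_i,\qquad \psi(z)=\Lambda^{-1/2}\kappa((n,z),\cdot),\qquad \xi=\sigma^{-2}\Lambda^{-1/2}\sum_i\eta_i\kappa_i.$$

The ridge regression identities give $\|\psi(z)\|=\varsigma_n(z)$ and

$$\mu_{n,j}(z)-f_{n,j}^*(z)=\langle\psi(z),\xi\rangle-\langle\psi(z),\Lambda^{-1/2}F_j\rangle.$$

By Lemma 1(b), the last term has magnitude at most $(B+\beta_p/2)\varsigma_n(z)$. Put $\beta'=2\sqrt{\chi_p}+\sqrt{2\iota}=\beta_p/2-B$. It remains to show that

$$|\langle\psi(z),\xi\rangle|\le\beta'\big(\varsigma_n(z)+\sigma/\sqrt N\big)\quad\text{on }\mathcal Z_0.\tag{9}$$

The vector $\xi$ is centered Gaussian with covariance $I-\Lambda^{-1}\preceq I$. This covariance has rank at most $N$ and trace at most $\log\det\Lambda\le3\gamma_p$. By Gaussian concentration, except with probability $e^{-\iota}$,

$$\|\xi\|\le\sqrt{\min\{3\gamma_p,N\}}+\sqrt{2\iota}.$$

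If $\chi_p=\gamma_p$, then $\|\xi\|\le\beta'$, and (9) follows.

Otherwise $\chi_p=1+\log Q$. Each $\langle\psi(z'),\xi\rangle$ has variance at most $\varsigma_n^2(z')$. So, except with probability $2e^{-\iota}$, all net points satisfy $|\langle\psi(z'),\xi\rangle|\le\beta'\varsigma_n(z')$.

From $\gamma_p\le1+p/(2\sigma^2)$ we get $\tau^2L\le\sigma^2+1/2$. Every $z\in\mathcal Z_0$ therefore has a net point $z'$ with

$$\|\psi(z)-\psi(z')\|\le\sqrt{1+\tau^2L}\;\frac{\sigma}{3N(1+\sigma)}\le\frac{\sigma}{2N}.$$

Since $\|\xi\|\le\sqrt N\beta'$, we obtain

$$|\langle\psi(z),\xi\rangle|\le\beta'\Big(\varsigma_n(z)+\frac{\sigma}{2N}\Big)+\frac{\beta'\sigma}{2\sqrt N},$$

which implies (9). A union bound over $j$ completes the proof. ∎

**Proof of Lemma 3.** On $\mathcal Z_0$, (2) gives $|y_j-f_{n,j}^*(z)|\le|y_j-\mu_{n,j}(z)|+\omega_n(z)$. Hence $\underline P_t$ is everywhere at most the true transition density. For each path length, the measure of surviving simulated paths is therefore dominated by the true path law.

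Integrating $\ell_t(z_t)$ gives the bound on $a_t$. For complete paths, the difference of the two measures is nonnegative and has mass $\sum_ta_t(\pi)$. Integrating the normalized total reward, which lies in $[0,1]$, gives the bounds on $V_n(\pi)$. ∎

**Proof of Lemma 4.**

*Step 1: Independence.* Order the tags lexicographically. For each episode $n$ and tag $c$, including the absent tag, draw an independent copy $\zeta_{n,c}$ of $(x_0,w_0,\dots,w_{T-2})$. Generate a served episode with tag $c$ from $\zeta_{n,c}$. The tag is chosen before the rollout, so this does not change the law of the run.

Fix $c=(l,t)$. Let $\mathcal G$ be generated by the serving indicators and all these variables, except the component $w_t$ of $\zeta_{n,c}$ for every $n\in W$. We claim that, at the start of each episode, the following are $\mathcal G$-measurable:

- the full contents of the buffers preceding $c$;
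- the episode indices and inputs in $\mathcal D_c$.

We argue by induction on the episode. These data determine $\Pi_1,\dots,\Pi_l$ and $a_{c'}$ for all $c'\le c$, because $a_{l,t}$ uses $\mathcal D_c$ only through its missing mass. They thus determine whether the tag is at most $c$, and in that case the tag and the policy.

If the tag is $c'<c$, any stored triple is a function of that policy and $\zeta_{n,c'}$. If the tag is $c$, then $z_{n,t}$ uses only the components $x_0,w_0,\dots,w_{t-1}$ of $\zeta_{n,c}$. In all other cases, the listed data do not change. This proves the claim.

Given $\mathcal G$, the buffer $\mathcal D_c$ therefore has fixed indices and inputs and independent Gaussian errors. By Lemma 2, all buffers satisfy (2) at all $n\in W^\circ$, except with probability $3pLTd_xe^{-\iota}$. Assume this event.

*Step 2: Validity.* Fix $n\in W^\circ$ and an optimal policy $\pi^*$. Suppose $\pi^*\in\Pi_l$ and level $l$ is passed without a tag. Lemma 3 gives $v_l\le V_n\le v_l+2^{-l}$ on $\Pi_l$. Hence

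$$v_l(\pi^*)\ge V_n^*-2^{-l}\ge v_l^*-2^{-l}.$$

So $\pi^*\in\Pi_{l+1}$ and $V_n^*\le v_l^*+2^{-l}$. Every $\pi\in\Pi_{l+1}$ also satisfies $V_n(\pi)\ge v_l^*-2^{-l}$. The initial certificate $[0,1]$ is valid on $\Pi_1$, so induction on $l$ proves the first assertion.

*Step 3: Total length.* Let $X_n=\ell_{l,t}(z_{n,t})$ if episode $n$ adds a triple to $\mathcal D_{l,t}$, with the missing mass evaluated before the addition. Otherwise let $X_n=0$.

Without a tag, the certificate has length $2^{1-L}\le1/N$. With tag $(l,t)$, its length is at most $4\cdot2^{-l}<4Ta_{l,t}(\hat\pi_n)$. For $n\in W^\circ$, Lemma 3 and the definition of $\mathcal Z_0$ give $a_{l,t}(\hat\pi_n)\le L\,\mathbb E_nX_n+1/N$. By (7), except with probability $e^{-\iota}$,

$$\sum_{n\in W^\circ}(\overline v_n-\underline v_n)\le8TL\sum_{n\in W}X_n+8TL\iota+4T.\tag{10}$$

In one buffer, let $\varsigma_{(i)}$ be the posterior standard deviation at its $i$-th point just before insertion. The determinant chain rule and Lemma 1(a) give

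$$\sum_i\min\{1,\varsigma_{(i)}^2/\sigma^2\}\le2\sum_i\log(1+\varsigma_{(i)}^2/\sigma^2)\le6\gamma_p.$$

There are at most $LT$ buffers, holding at most $p$ points in total. By (3) and Cauchy–Schwarz,

$$\sum_{n\in W}X_n\le d_x\beta_p\Big(\sqrt{6pLT\gamma_p}+p/\sqrt N\Big)\le4d_x\sqrt{LT}\,p\epsilon_p.$$

Since $L\le\iota$ and $p\epsilon_p\ge2\sqrt\iota$, the right side of (10) is at most $(32+4+4)\,d_x(T\iota)^{3/2}p\epsilon_p=Ap\epsilon_p$. ∎

### C. Proof of Theorem 1

Call a maximal run of blocks with lengths $1,2,4,\dots$ an *epoch*. A block of nominal length $H$ is preceded by $H-1$ episodes of its epoch and plays at least one more. So $H$ is at most the number of episodes played in that epoch, and in particular $H\le N$.

*Step 1: A good event for each block.* Condition on the history before a block $\mathcal B$ with start $s$ and nominal length $H$.

For the analysis, run a learner to completion on *every* dyadic $I\subseteq\mathcal B$. Give each its own initial states and noise, and serve it whenever $q_n=|I|$. When Algorithm 2 serves an active learner, use that learner's rollout as the real one. In other episodes, use fresh randomness. This preserves the law of the real interaction. The completed runs are jointly independent of the activation variables.

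Call $I$ *conflicting* if, in the completed runs, $\underline v_n^I>\overline v_n^{\mathcal B}$ for some $n\in I$. Consider four events.

- **(E1)** For every dyadic $I$ and every initial segment $I'$ of $I$ with $\Delta(I')\le b_{|I|}$, the certificates of $I$ are valid on $I'$, and their lengths there sum to at most $C_{|I|}$.
- **(E2)** For each $q$, at most $2C_H/C_q+\iota$ intervals of length $q$ are active.
- **(E3)** For every episode $n$ played in the block, $\big|\sum_{i=s}^n(G_i-V_i(\pi_i))\big|\le C_H$.
- **(E4)** For each $q$, if at least $m_q=\lceil\iota\bar\epsilon_q/\bar\epsilon_H\rceil$ intervals of length $q$ are conflicting, then one of the first $m_q$ of them is active.

For (E1), apply Lemma 4 to every window. The window lengths sum to at most $LN$, so the failure probability is at most $4L^2NTd_xe^{-\iota}$.

For (E2), the expected count is $(H/q)\bar\epsilon_H/\bar\epsilon_q=C_H/C_q$. By (7), the failure probability is at most $Le^{-\iota}$.

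For (E3), the Azuma–Hoeffding inequality for increments with range of length one, together with $C_H\ge\sqrt{H\iota}$, bounds it by $2Ne^{-\iota}$.

For (E4), condition on the completed runs. Each $q$ then fails with probability at most $(1-\bar\epsilon_H/\bar\epsilon_q)^{m_q}\le e^{-\iota}$.

There are at most $N$ blocks. Hence all four events hold in all blocks, except with probability $8L^2N^2Td_xe^{-\iota}\le\delta$. We assume this from now on.

*Step 2: Alarms imply drift.* We claim that

$$\text{an alarm at episode }n\text{ implies }\Delta(\{s,\dots,n\})>b_H.\tag{11}$$

Suppose this drift is at most $b_H$. Since $b_q\ge b_H$ for $q\le H$, (E1) applies to all learners up to episode $n$. All current certificates then contain $V_n^*$, so the first test does not fire.

If $\pi_i$ was proposed by the active interval $I$, then

$$\overline v_i^{\mathcal B}-V_i(\pi_i)=(\overline v_i^{\mathcal B}-V_i^*)+(V_i^*-V_i(\pi_i))\le(\overline v_i^{\mathcal B}-\underline v_i^{\mathcal B})+(\overline v_i^I-\underline v_i^I).$$

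By (E1)–(E3), the statistic of the second test is at most

$$2\sum_{I\text{ active}}C_{|I|}+C_H\le2L(2+\iota)C_H+C_H\le5\iota^2C_H.$$

So the second test does not fire either, which proves (11).

*Step 3: Charging drift.* Fix a power of two $p\le N$, and define $c_n=\min\{2ALp\Delta_n/\sigma,\ C_p\}$. For every interval $I$ and power of two $q\le p$,

$$\Delta(I)>b_q\quad\Longrightarrow\quad C_q\le\sum_{n:\,n,n+1\in I}c_n.\tag{12}$$

Indeed, either some summand equals $C_p\ge C_q$, or the sum equals $2ALp\Delta(I)/\sigma>2ALqb_q/\sigma=C_q$.

*Step 4: Regret in one block.* Let $s'$ be the last episode played in the block, and put $E=\{s,\dots,s'-1\}$. No alarm occurs in $E$. The second test and (E3) therefore give

$$\sum_{n=s}^{s'}\big(V_n^*-V_n(\pi_n)\big)\le1+5\iota^2C_H+C_H+\sum_{n\in E}(V_n^*-\overline v_n^{\mathcal B}).\tag{13}$$

Let $q_0=\min\{p,H\}$. Among the dyadic intervals of length at most $q_0$ that meet $E$, call $I$ *bad* if it is conflicting or if $\Delta(I\cap E)>b_{|I|}$. If $I$ is not bad, then (E1) and the absence of conflict give

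$$\sum_{n\in I\cap E}(V_n^*-\overline v_n^{\mathcal B})\le\sum_{n\in I\cap E}(\overline v_n^I-\underline v_n^I)\le C_{|I|}.$$

A bad singleton contributes at most $1\le C_1$, because $\overline v_n^{\mathcal B}\ge0$.

Start from the intervals of length $q_0$ and recursively halve each bad interval of length greater than one, discarding pieces disjoint from $E$. Every final piece is a starting interval, a child of a bad interval, or a bad singleton. Hence

$$\sum_{n\in E}(V_n^*-\overline v_n^{\mathcal B})\le\frac H{q_0}C_{q_0}+2\sum_{I\text{ bad}}C_{|I|}.\tag{14}$$

The first term is at most $C_H+AH\bar\epsilon_p$.

For the second term, fix a length $q$. By (12), the intervals that are bad because of drift have total cost at most $\sum_{n\in E}c_n$. An active conflicting interval ends the block no later than its own last episode. So (E4) shows that at most $m_q\le2\iota\bar\epsilon_q/\bar\epsilon_H$ conflicting intervals of length $q$ meet $E$. By (8), their total cost is at most

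$$m_qC_q\le2\iota A\,\frac{q\bar\epsilon_q^2}{\bar\epsilon_H}\le2\iota C_H.$$

Summing over at most $L$ lengths and combining (13) with (14) yields

$$\sum_{n=s}^{s'}\big(V_n^*-V_n(\pi_n)\big)\le10\iota^2C_H+AH\bar\epsilon_p+2\iota\sum_{n\in E}c_n.\tag{15}$$

*Step 5: Summing over epochs.* Let $H^*$ be the nominal length of the last block of an epoch. Within that epoch, $\sum H\le2H^*$, and $\sum C_H\le4C_{H^*}$ by (8). In particular, $\sum H\le2N$ over all blocks. There are three cases.

- If $H^*\ge p$, then $C_{H^*}\le AH^*\bar\epsilon_p$. These epochs contribute at most $AN\bar\epsilon_p$ in total.
- If $H^*<p$ and the epoch ends with an alarm, then (11) and (12) bound $C_{H^*}$ by the sum of $c_n$ within its last block.
- The final epoch may have $H^*<p$ and no alarm. Then $C_{H^*}\le C_p\le AN\bar\epsilon_p$.

Thus $\sum_{\text{epochs}}C_{H^*}\le2AN\bar\epsilon_p+\sum_{n<N}c_n$. Summing (15) over all blocks gives

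$$\frac{R_N}{R_{\max}T}\le81\iota^2AN\bar\epsilon_p+41\iota^2\sum_{n<N}c_n\le81\iota^2AN\epsilon_p+82\iota^3A\,p\sum_{n<N}\min\Big(\frac{\Delta_n}{\sigma},\epsilon_p\Big).$$

For an arbitrary integer $p\le N$, apply this to the power of two $p'\in(p/2,p]$. We have $\epsilon_{p'}\le\sqrt2\,\epsilon_p$ and $p'\epsilon_{p'}\le p\epsilon_p$. Since $\iota\ge2$, both coefficients are then at most $82\iota^3A=3280\,d_xT^{3/2}\iota^{9/2}$. ∎

### D. Proof of Theorem 2

We use independent segments as in [11] and a coordinatewise version of the argument in [24].

Fix an integer $p$ with $M\le p\le N$, and set $\theta=\sqrt{M/(4Tp)}$. Then

$$\theta\le\sqrt{M/(8p)}\le\min\{1,(T-1)\theta\}.$$

Draw the dynamics independently on each of $\lfloor N/p\rfloor$ consecutive segments of length $p$, and leave them unchanged afterwards. These segments contain at least $N/2$ episodes. Let $\Phi$ be the standard normal distribution function, whose derivative is at least $1/5$ on $[-1,1]$.

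*Construction for (a).* Let $\mathcal U=\{1,\dots,K\}^m$, let $\Pi$ be the constant policies, and take

$$k\big((x,u),(x',u')\big)=\frac1m\sum_{i=1}^m\mathbf 1\{u_i=u_i'\}.$$

This kernel has rank at most $mK$ and $Q\le K^m$, which gives the stated bounds on $\gamma_N$ and $\chi_N$.

In each segment, draw $u^\star$ uniformly and use $f(x,u)=\frac\theta m\sum_i\mathbf 1\{u_i=u_i^\star\}$, which has norm $\theta$. Policy $u$ has return $(T-1)\Phi(f(0,u))$. Each coordinate with $u_i\ne u_i^\star$ therefore costs at least $(T-1)\theta/(5m)$.

Fix a segment and a coordinate $i$. Condition on the earlier history and on the other coordinates of $u^\star$. Let $\mathbb P_b$ be the law of the segment when $u_i^\star=b$, and let $\mathbb P_0$ be its law when the $i$-th summand is removed from $f$. Let $N_b$ count the episodes with $u_i=b$. Even if all $T$ transitions are observed, the chain rule gives

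$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)\le\frac{T\theta^2}{2m^2}\,\mathbb E_0N_b.$$

Since $\sum_bN_b=p$, the average over $b$ is at most $1/8$. Pinsker's and Jensen's inequalities then give

$$\frac1K\sum_b\mathbb E_bN_b\le\frac pK+\frac p4\le\frac{3p}4.$$

Summing over coordinates and segments, the regret averaged over the random sequence satisfies

$$\mathbb ER_N\ge\frac{N(T-1)\theta}{40}\ge\frac N{40}\sqrt{\frac M{8p}}.\tag{16}$$

*Construction for (b).* Let $g=\big(k((0,u^+),\cdot)-k((0,u^-),\cdot)\big)/c$. It has unit norm, $|g|\le1$, and $g(0,u^+)-g(0,u^-)=c$. In each segment, use $f=\pm\theta g$ with a uniform sign. The wrong policy costs at least $c\theta/5$.

The two laws of a segment have KL divergence at most $2p(2\theta)^2/2=1/2$, so their total variation distance is at most $1/2$. Each episode thus uses the wrong policy with probability at least $1/4$. This gives (16) with $M=1$ and the factor $c$.

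*Choice of $p$.* For a budget $P$, take $p=\min\{N,\lceil M^{1/3}(N/P)^{2/3}\rceil\}$, with $p=N$ if $P=0$. The hypothesis on $N$ ensures $p\ge M$. If $p=N$, the dynamics never change. Otherwise their variation is at most

$$2\theta N/p\le N\sqrt{M/2}\;p^{-3/2}\le P.$$

Substituting $p\le\min\{N,\,2M^{1/3}(N/P)^{2/3}\}$ into (16) proves the first bound.

For $S$ changes, take $p=\lceil N/(S+1)\rceil$. There are at most $S+1$ segments, and $M\le p\le2N/(S+1)$, so (16) proves the second bound.

In each case, some fixed sequence has expected regret at least the average. ∎
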